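\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A lower bound for closed Schwinger-Dyson equations of Ginibre products with a repeated factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

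\begin{document}
\maketitle

\begin{abstract}
A product of independent complex Ginibre matrices satisfies Schwinger-Dyson equations (SDEs) with higher derivatives that close on its own moments, and whose shape does not depend on the matrix size $N$. We show that this property is lost as soon as one factor is used twice, although the limiting density is unchanged. Let $X$ be a product of $p$ factors taken, without adjoints, from a family of independent $N\times N$ complex Ginibre matrices, and let $S=X^\dagger X$. Consider a non-trivial identity $\bE[(\cL F)(S)]=0$, valid for all products $F$ of traces of powers of $S$, where the differential operator $\cL$ has at most $m$ traces and $r$ derivatives in each term. If a factor is repeated, then $m+2r>N/(p+1)$. More precisely, for fixed $p$ the least number of eigenvalues that such an identity must couple is of exact order $N$, whereas it is one for distinct factors. For the square of a Ginibre matrix we obtain $r\ge N$ for any $m$. We also compute the large $N$ two-point resolvent of each of these products. It is given by the Bergman kernel of the spectral curve if and only if no factor is repeated.
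\end{abstract}

\section{Introduction}

Products of random matrices describe a signal that crosses a succession of random media. For this reason they appear in telecommunications, in the stability theory of dynamical systems and in the study of neural networks. When the factors are independent complex Ginibre matrices, the squared singular values form a determinantal process \cite{AIK}. When the same matrix is used several times, as in a recurrent network, much less is known; see \cite{SD} for recent results on powers. At leading order in the size $N$ the two situations look the same. The $p$-th power of a Ginibre matrix has the same Fuss-Catalan limit law as a product of $p$ independent ones \cite{AGT}, and Dubach and Peled \cite{DP} extended this to every word of length $p$ without adjoints.\\

A standard way to go beyond leading order is to use loop equations. For a product, the first order Schwinger-Dyson identities involve mixed traces of the factors, so they do not close. Dartois and Forrester \cite{DF} found that for two independent factors the mixed traces can be eliminated by means of an identity with second derivatives. They deduced a closed hierarchy of loop equations, and showed that the two-point function is the Bergman kernel of the spectral curve. For any number of independent factors the moments are weighted Hurwitz numbers. These satisfy the topological recursion \cite{ACEH}, and constraints of finite degree were obtained by Chidambaram, Do{\l}\k{e}ga and Osuga \cite[Theorem A]{CDO}. Dartois and Rahman \cite{DR} have recently derived loop equations for the first Hermitised and antisymmetrised product ensembles.\\

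All words of a given length share one spectral curve, so one may hope that enough derivatives close the equations for every word. In this paper we show that the method stops exactly at independent factors. Let $S=X_\ba^\dagger X_\ba$, where $X_\ba=X_{a_1}\cdots X_{a_p}$ is a word in independent square complex Ginibre matrices. A closed SDE is a non-trivial identity $\bE[(\cL F)(S)]=0$ that holds for all products $F$ of traces of powers of $S$, with $\cL$ a differential operator in $S$. We allow the coefficients of $\cL$, and the powers of $S$ that it contains, to depend on $N$ in any way. Suppose that each term of $\cL$ has at most $m$ traces and $r$ derivatives. The equations of \cite{DF} have $m=3$ and $r=2$ for every $N$. Our main result, Theorem \ref{thm:main}, is that a repeated letter forces
\begin{equation}\label{eq:intro}
m+2r>\frac{N}{p+1}.
\end{equation}
Thus, for large $N$, there is not even one closed SDE with a bounded number of traces and derivatives.\\

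The quantity that we actually bound is the \emph{width}, which is the number of eigenvalues coupled in one term once the Vandermonde determinant has been conjugated away. The least width is $1$ for distinct letters, and it lies between $N/(p+1)$ and $N$ otherwise. Three further results complete the picture. Every word requires at least $p$ derivatives, and $p$ are enough for distinct letters, so the second derivatives of \cite{DF} cannot be avoided. The square of a Ginibre matrix requires at least $N$ derivatives, however many traces are used. Finally, for every word, the two-point function is the Bergman kernel plus one explicit rational term for each maximal repeated subword.\\

A closed SDE is a matrix version of a polynomial Stein operator. Such operators have been studied for scalar polynomials in Gaussian variables \cite{AGG}, but we know of no earlier lower bound that grows with the size of a matrix. Our tools are classical. We use Harish-Chandra's radial parts \cite{HC57,HC64} and the Gelfand-Naimark integral \cite{GN}, whose role for random singular values is developed in \cite{KK}. For fluctuations, the closest works are \cite{DP}, which proves Gaussian limits and computes the limiting variance of $\Tr S$ for powers, and \cite{DMB}, which gives an operator-valued formula for general polynomials in Gaussian matrices. Our two-point formula uses the same annular pairings \cite{MN}; what it adds is their closed evaluation for all words.

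\paragraph{Organisation of the paper.}
In section \ref{sec:explicit} we define closed SDEs and translate them into recurrences. We then treat two cases with explicit moments, namely independent factors and the square of a Ginibre matrix. Section \ref{sec:general} deals with an arbitrary word. We keep $N$ fixed and let the degree of the test function grow, which turns a closed SDE into an equation for a mixture of Gaussian matrices. The section ends with the main result. In section \ref{sec:two-point}, which is independent of section \ref{sec:general}, we compute the two-point function.

\section{Two explicit cases, independent factors and the square}\label{sec:explicit}

\subsection{Closed Schwinger-Dyson equations}

Let $X_1,\dots,X_d$ be independent $N\times N$ complex matrices, each with density proportional to $e^{-\Tr X^\dagger X}$. A \emph{word} is a sequence $\ba=(a_1,\dots,a_p)$ of letters from $\{1,\dots,d\}$ in which every letter occurs. We set
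\begin{equation}
X_\ba=X_{a_1}\cdots X_{a_p},\qquad S=X_\ba^\dagger X_\ba,\qquad J_a=\{j: a_j=a\},\qquad \nu_a=|J_a|.
\end{equation}
The word has a repeated letter exactly when $d<p$. The eigenvalues of $S$ are $\lambda_1,\dots,\lambda_N$, and $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$. Matrix norms are Hilbert-Schmidt norms, and $\mathbb N=\{0,1,\dots\}$.

\begin{definition}
A \emph{closed SDE} for $\ba$ at size $N$ is a non-zero differential operator $D$ in $\lambda_1,\dots,\lambda_N$, with polynomial coefficients and invariant under permutations, such that
\begin{equation}
\bE\bigl[\Delta^{-1}D(\Delta F)\bigr]=0\quad\text{for every symmetric polynomial }F.
\end{equation}
Expand $D$ in the monomials $\prod_i\lambda_i^{\alpha_i}\partial_{\lambda_i}^{\beta_i}$. The \emph{width} of $D$ is the largest number of indices $i$ with $(\alpha_i,\beta_i)\ne(0,0)$ in one of its monomials.
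\end{definition}

\noindent{\bf Equations written with traces.} Let $\partial$ be the matrix with entries $\partial_{ij}=\partial/\partial S_{ji}$. A \emph{trace operator of type $(m,r)$} is a finite linear combination of products of at most $m$ traces of words in $S$ and $\partial$, with at most $r$ letters $\partial$ in each product. The derivatives act on the test function only. In our normalisation the hierarchy of \cite{DF} reads $\bE[\cL_nF]=0$ for $n\ge0$, where
\begin{multline}
\cL_n=\Tr(S^{n+1}\partial S\partial)+N\Tr(S^{n+1}\partial)+2\sum_{i+j=n}\Tr S^i\,\Tr(S^{j+1}\partial)\\
+\sum_{h+i+j=n}\Tr S^h\,\Tr S^i\,\Tr S^j+\binom{n+1}{2}\Tr S^n-\Tr S^{n+1}.
\end{multline}
These operators have type $(3,2)$. The next lemma shows that our definition covers all equations of this kind.

\begin{lemma}\label{lem:trace}
A trace operator $\cL$ of type $(m,r)$ acts on symmetric polynomials of the eigenvalues as $\Delta^{-1}D\Delta$, where $D$ is a symmetric operator with polynomial coefficients, order at most $r$ and width at most $m+2r$.
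\end{lemma}

\begin{proof}
Harish-Chandra's theorem on radial parts \cite{HC64} gives such a $D$, apart from the bound on the width, for every conjugation invariant operator of order at most $r$ with polynomial coefficients.

Evaluate $\cL F$ at a diagonal matrix with distinct entries. A trace with $r'$ derivatives then has $\max(1,r')$ summation indices. Each term therefore involves a set $I$ of at most $m+r$ indices. Its derivatives perturb only the $I\times I$ block of $S$, so it acts as a differential operator in $(\lambda_i)_{i\in I}$ with coefficients rational in these variables. Conjugation by $\Delta$ replaces $\partial_{\lambda_i}$ by $\partial_{\lambda_i}-\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$, which adds at most $r$ indices. Hence $D$ is a sum of operators with rational coefficients, each involving at most $m+2r$ variables.

Suppose that a monomial $\lambda^\alpha\partial^\beta$ of $D$ involves more variables. Differentiate the coefficient of $\partial^\beta$ once in each $\lambda_i$ with $\alpha_i>0=\beta_i$. The result is a non-zero polynomial. However, this differentiation kills the contribution of each of the rational operators, a contradiction.
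\end{proof}

\noindent{\bf Existence at fixed size.} Closed SDEs always exist, so the question is how large they must be. The proof is the counting argument of Bernstein \cite{Be}, in the form used by Zeilberger \cite{Ze}.

\begin{lemma}\label{lem:exist}
Every word has a closed SDE at every size $N$.
\end{lemma}

\begin{proof}
The vector $\mathsf p=(\Tr S,\dots,\Tr S^N)$ is polynomial in the $M=2dN^2$ real coordinates $v$ of the matrices. Consider the maps
\[
f\longmapsto\partial_v^\eta\bigl[\mathsf p^\alpha\,(\partial^\beta f)(\mathsf p)\,e^{-|v|^2}\bigr],\qquad |\alpha|+|\beta|+|\eta|\le t.
\]
Their number is of order $t^{M+2N}$. Each has the form $\sum_{|\beta'|\le t}b_{\beta'}(v)(\partial^{\beta'}f)(\mathsf p)e^{-|v|^2}$ with polynomials $b_{\beta'}$ of degree $O(t)$, so they lie in a space of dimension $O(t^{M+N})$. For large $t$ we get a relation $\sum_\eta\partial_v^\eta[(\cL_\eta f)(\mathsf p)e^{-|v|^2}]=0$, where the operators $\cL_\eta$ have polynomial coefficients and are not all zero.

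Take a minimal $\eta$ with $\cL_\eta\ne0$ and integrate the relation against $v^\eta$. This gives $\bE[(\cL_\eta f)(\mathsf p)]=0$ for all polynomials $f$. In the variables $\lambda_i$ the denominators of $\cL_\eta$ are powers of $\Delta$. Thus $D=\Delta\circ\cL_\eta\circ\Delta^{2n-1}$ is a closed SDE for large $n$.
\end{proof}

\noindent{\bf From equations to recurrences.} For $l\in\mathbb N^N$ we define
\begin{equation}
\chi_l(S)=\frac{\det[\lambda_i^{l_j}]}{\Delta(\lambda)},\qquad \phi(l)=\bE\,\chi_l(S).
\end{equation}
The non-zero $\chi_l$ are the Schur polynomials, up to sign. With $\theta_i=\lambda_i\partial_{\lambda_i}$, write $D=\sum_{\alpha\in\mathbb Z^N}\lambda^\alpha A_\alpha(\theta)$. The $A_\alpha$ are polynomials, and the order of $D$ is their largest degree. Antisymmetrising $D\lambda^l=\sum_\alpha A_\alpha(l)\lambda^{l+\alpha}$, we see that a non-zero symmetric $D$ is a closed SDE if and only if
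\begin{equation}\label{eq:rec}
\sum_\alpha A_\alpha(l)\,\phi(l+\alpha)=0\qquad(l\in\mathbb N^N).
\end{equation}
Here $A_\alpha(l)=0$ whenever $l+\alpha$ has a negative entry.

\subsection{Independent factors}

Let the entries of $l$ be distinct. We use the classical formula
\begin{equation}\label{eq:split}
\int_{U(N)}\chi_l(AUBU^\dagger)\,\mathrm dU=\frac{\chi_l(A)\chi_l(B)}{\chi_l(I)},\qquad \chi_l(I)\propto\Delta(l),
\end{equation}
where $\propto$ hides a non-zero factor independent of $l$. The eigenvalues of $A=X_1^\dagger X_1$ have density proportional to $\Delta^2\prod_ie^{-\lambda_i}$, so Andr\'eief's identity gives
\begin{equation}\label{eq:wishart}
\bE\,\chi_l(A)\propto\Delta(l)\prod_il_i!,\qquad \bE\,\chi_l(A)^2\propto\det[(l_i+l_j)!].
\end{equation}
For $p$ distinct letters we recover the well-known formula $\phi(l)\propto\Delta(l)\prod_i(l_i!)^p$; compare \cite{FR}.

Let $e_i$ be the coordinate vectors. Since antisymmetric polynomials are divisible by $\Delta$, we have
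\[
\sum_il_i\bigl(\Delta(l-e_i)-\Delta(l)\bigr)=-\binom N2\Delta(l),\qquad \sum_i(l_i+1)^p\Delta(l+e_i)=B(l)\Delta(l),
\]
with $B$ symmetric of degree $p$. By \eqref{eq:rec}, the operators
\begin{equation}\label{eq:indep}
\sum_i\bigl(\partial_{\lambda_i}\theta_i^p-\theta_i\bigr)+\binom N2\qquad\text{and}\qquad \sum_i\lambda_i-B(\theta)
\end{equation}
are closed SDEs for every $N$. The first has width $1$ and the second has order $p$.

\subsection{The square of a Ginibre matrix}

We now take $X_\ba=X_1^2$. Write $X_1=UA^{1/2}$, with $U$ Haar distributed and independent of $A$. Then $S=A^{1/2}U^\dagger AUA^{1/2}$, and \eqref{eq:split}, \eqref{eq:wishart} give
\begin{equation}\label{eq:square}
\phi(l)\propto\frac{\det[(l_i+l_j)!]}{\Delta(l)}.
\end{equation}
The Vandermonde determinant has moved to the denominator, and this changes the problem.

\begin{theorem}\label{thm:square}
Every closed SDE for the square of an $N\times N$ complex Ginibre matrix has order at least $N$.
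\end{theorem}

\begin{proof}
Let $\phi_0(l)=\prod_i\Gamma(2l_i+1)/\Delta(l)$ be the diagonal term of \eqref{eq:square}. Take $l=Ly$, where $y$ has distinct positive integer entries and the integer $L$ tends to infinity. By Stirling's formula and the strict convexity of $t\log t$, the other terms of the determinant are exponentially smaller, also after a bounded shift of $l$. By \eqref{eq:rec}, the rational function $\sum_\alpha A_\alpha(l)\phi_0(l+\alpha)/\phi_0(l)$ is exponentially small on each such ray. It therefore vanishes on these rays, and so identically. Thus
\begin{equation}\label{eq:rec0}
\sum_\alpha A_\alpha(l)\phi_0(l+\alpha)=0
\end{equation}
as meromorphic functions on $\mathbb C^N$.

Among the $\alpha$ with $A_\alpha\ne0$, choose $\alpha^0$ with the smallest sum of entries. Put $l_i=-\frac12-\alpha_i^0+\epsilon v_i$ with $v$ generic. For $\beta=\alpha-\alpha^0$, the pole of $\phi_0(l+\alpha)$ at $\epsilon=0$ has order
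\[
\#\{i:\beta_i\le0\}+\#\{i<j:\beta_i=\beta_j\}.
\]
For $\beta=0$ this is $N+\binom N2$. Any other $\beta$ that occurs has non-negative sum, so it has $n\ge1$ positive entries. The order is then smaller by at least $n+n(N-n)\ge N$. By \eqref{eq:rec0}, the non-zero polynomial $A_{\alpha^0}$ is $O(\epsilon^N)$ on a generic line through a point. Its degree is at least $N$.
\end{proof}

\section{Lower bound for a general word}\label{sec:general}

For a general word we have no formula like \eqref{eq:square}. We study instead $\phi(l)$ when the entries of $l$ are large and form clusters. Throughout this section $N$ is fixed.

\subsection{Large degree limit of the moments}

Split $\{1,\dots,N\}$ into consecutive blocks $B_1,\dots,B_k$ of sizes $n_1,\dots,n_k$, and let $c(i)$ be the block containing $i$. Let $K=U(n_1)\times\dots\times U(n_k)$. For a large parameter $L$ we use the coordinates $(y,s)$ defined by
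\begin{equation}\label{eq:coord}
l_i=Ly_{c(i)}+\sqrt{Ly_{c(i)}}\;s_i,\qquad \sum_{i\in B_c}s_i=0,\qquad y_1>\dots>y_k>0.
\end{equation}
We identify $s$ with a diagonal matrix, and write $\Delta_K(s)$ for the product of the Vandermonde determinants of its blocks. \emph{Smooth convergence} means locally uniform convergence of all derivatives in $(y,s)$.

For $U=(U_1,\dots,U_d)\in K^d$ and a block diagonal Hermitian matrix $s$, define
\begin{equation}\label{eq:q}
q_U(s)=p\|s\|^2-\sum_{a=1}^d\frac1{\nu_a}\Bigl\|\sum_{j\in J_a}Q_jsQ_j^\dagger\Bigr\|^2,\qquad Q_j=U_{a_{j+1}}\cdots U_{a_p},\quad Q_p=I.
\end{equation}
By Cauchy-Schwarz $q_U(s)\ge0$, with equality exactly when $Q_jsQ_j^\dagger$ depends only on the letter $a_j$. For distinct letters $q_U$ vanishes identically.

Let $S_{[i]}$ be the upper left $i\times i$ corner of $S$, and put $h_i(S)=\log(\det S_{[i]}/\det S_{[i-1]})$. The Gelfand-Naimark formula \cite{GN,KK} states that, for positive definite $S$,
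\[
\chi_l(S)=\frac{\Delta(l)}{\prod_{j<N}j!}\int_{U(N)}\exp\Bigl(\sum_i(l_i-N+i)h_i(gSg^\dagger)\Bigr)\mathrm dg.
\]
The law of $S$ is invariant under unitary conjugation, so
\begin{equation}\label{eq:GN}
\phi(l)=\frac{\Delta(l)}{\prod_{j<N}j!}\;\bE\exp\Bigl(\sum_i(l_i-N+i)h_i(S)\Bigr).
\end{equation}
This extends $\phi$ smoothly to real $l$ with large entries. We normalise it by
\begin{equation}
\tilde\phi=\phi/\cG,\qquad \cG(l)=\prod_iC_\ba^{\,l_i}\,\Gamma(l_i+1)^p,\qquad C_\ba=\prod_a\nu_a^{\nu_a}.
\end{equation}

\begin{proposition}\label{prop:limit}
There is a real number $\gamma$ such that, as $L\to\infty$, $L^{-\gamma}\tilde\phi$ converges smoothly to
\begin{equation}\label{eq:Psi}
\Psi(y,s)=\Delta_K(s)\,\bE\bigl[\rho(y,U)\,e^{-q_U(s)/2}\bigr],
\end{equation}
where $U$ is Haar distributed on $K^d$. The weight $\rho$ is positive, measurable in $U$, smooth in $y$, and invariant under simultaneous conjugation of the $U_a$ by $K$. The functions $\rho$, $1/\rho$ and the $y$-derivatives of $\rho$ are bounded in $U$, locally uniformly in $y$.
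\end{proposition}

\begin{proof}
Put $X_a=\sqrt LZ_a$. In this proof $S$ and $h_i$ are now formed from the $Z_a$. Up to a positive constant and a fixed power of $L$, \eqref{eq:GN} equals
\begin{equation}\label{eq:laplace}
L^{p\sum l_i}\Delta(l)\int\exp\Bigl(L\Phi_y+\sum_i\bigl(\sqrt{Ly_{c(i)}}\,s_i-N+i\bigr)h_i\Bigr)\mathrm dZ,\qquad \Phi_y=\sum_iy_{c(i)}h_i-\sum_a\|Z_a\|^2.
\end{equation}
We work locally in $(y,s)$. Since $h_i\le\log\|S\|$, we have $\Phi_y\le C-\epsilon(\sum_a\|Z_a\|^2+\sum_i|h_i|)$ for some $C,\epsilon>0$. Hence we may insert a smooth cut-off around the maximisers of $\Phi_y$, with an error exponentially small compared with $e^{L\max\Phi_y}$. The same is true of derivatives, which only bring down powers of $L$ and of the $h_i$.

\smallskip
\noindent\emph{The maximisers.} Let $N_c=n_1+\dots+n_c$ and $y_{k+1}=0$. Then
\[
\sum_iy_{c(i)}h_i=\sum_c(y_c-y_{c+1})\log\det S_{[N_c]}.
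\]
The minor $\det S_{[N_c]}$ is the squared norm of the image of $e_1\wedge\dots\wedge e_{N_c}$ under $Z_{a_1}\cdots Z_{a_p}$. Each factor $Z_a$ multiplies this norm by at most $\prod_{i\le N_c}\sigma_i(Z_a)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Therefore
\begin{equation}\label{eq:horn}
\Phi_y\le\sum_a\sum_i\bigl(\nu_ay_{c(i)}\log\sigma_i(Z_a)^2-\sigma_i(Z_a)^2\bigr),
\end{equation}
with equality for decreasing positive diagonal matrices. At a maximiser we thus have $\sigma_i(Z_a)^2=\nu_ay_{c(i)}$, and
\begin{equation}\label{eq:max}
\max\Phi_y=\sum_cn_cy_c\bigl(\log C_\ba+p\log y_c-p\bigr).
\end{equation}

Near these singular values we write
\[
Z_a=V_a\Lambda_aV_a',\qquad \Lambda_a=\bigoplus_c\sqrt{\nu_ay_c}\,e^{H_{a,c}/2},
\]
with $V_a,V_a'\in U(N)$ and $H_a=\bigoplus_cH_{a,c}$ small and Hermitian. By the Jacobian formulas for singular values and for eigenvalues, $\mathrm dZ$ is the image of $\mathrm dV\mathrm dV'\mathrm dH$ times a smooth positive function of $(y,H)$. Set $O_j=V'_{a_j}V_{a_{j+1}}$ for $j<p$ and $O_p=V'_{a_p}$. The word becomes $V_{a_1}\Lambda_{a_1}O_1\cdots\Lambda_{a_p}O_p$. Let
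\[
\cK=\{(V,V'):O_1,\dots,O_p\in K\}.
\]
These conditions are equalities among the points $V_aK$, $V_a'^\dagger K$ and $K$ of $U(N)/K$. So $\cK$ is the preimage of a partial diagonal under a submersion. It is a compact manifold independent of $y$, and the distance to it is comparable with $\sum_j\dist(O_j,K)$.

Let $\mathcal N\ge0$ be the difference between the two sides of \eqref{eq:horn}. Then
\begin{equation}\label{eq:phase}
\max\Phi_y-\Phi_y=\sum_{a,c}\nu_ay_c\Tr\bigl(e^{H_{a,c}}-I-H_{a,c}\bigr)+\mathcal N,
\end{equation}
and $\mathcal N$ vanishes on $\cK$ for all small $H$. We claim that $\mathcal N\ge\epsilon\dist((V,V'),\cK)^2$. Fix $c<k$, let $E=\mathrm{span}(e_1,\dots,e_{N_c})$, and put $E_j=O_j\Lambda_{a_{j+1}}\cdots\Lambda_{a_p}O_pE$. The top eigenvalue of $\wedge^{N_c}\Lambda_a$ is simple, with a uniform gap, and its eigenvector corresponds to $E$. The $j$-th factor therefore contributes at least a constant times $\dist(E_j,E)^2$ to $\mathcal N$. Moreover $E_j=O_j\Lambda_{a_{j+1}}E_{j+1}$ and $\Lambda_aE=E$, so
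\[
\dist(O_jE,E)\le\dist(E_j,E)+C\dist(E_{j+1},E),
\]
where the last term is absent for $j=p$. Summing over $j$ and $c$ proves the claim.

Thus $\cK\times\{H=0\}$ is a manifold of maxima which is non-degenerate in the normal directions. Since $\mathcal N$ vanishes to second order on $\cK$ for every $H$, the Hessian has no cross terms between $H$ and $(V,V')$.

\smallskip
\noindent\emph{The linear term.} On this manifold $S=\bigoplus_cC_\ba y_c^pI$. Hence $\sum_{i\in B_c}s_ih_i=0$ there, and first order variations satisfy $\delta h_i=\delta S_{ii}/S_{ii}$. If we vary one $O_j$ to $O_je^{A}$, then $\delta S=M^\dagger[\Lambda^2,A]M$, where $M$ is block diagonal and $\Lambda=\Lambda_{a_1}\cdots\Lambda_{a_j}$ is scalar on each block. The diagonal blocks of $\delta S$ vanish. So only $H$ contributes at first order, and expanding the product gives
\[
\delta h_i=\sum_j(g_j^\dagger H_{a_j}g_j)_{ii},\qquad g_j=O_j\cdots O_p\in K.
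\]

\smallskip
\noindent\emph{The Gaussian integral.} Write $H$ and the coordinates normal to $\cK$ together as $\zeta/\sqrt L$. Divide the integrand in \eqref{eq:laplace} by $e^{L\max\Phi_y}$. Because the manifold of maxima does not depend on $y$, the result and its $(y,s)$-derivatives converge pointwise. They are dominated by polynomials in $\zeta$ times $e^{-\epsilon|\zeta|^2+C|\zeta|}$. After removing a power of $L$, the integral therefore converges smoothly. Performing the Gaussian integrals, its limit is
\begin{equation}\label{eq:limK}
\int_\cK\rho_0(y,V,V')\exp\Bigl(\frac12\sum_a\frac1{\nu_a}\Bigl\|\sum_{j\in J_a}g_jsg_j^\dagger\Bigr\|^2\Bigr),
\end{equation}
with $\rho_0$ smooth and positive.

Choose a measurable section $\iota:U(N)/K\to U(N)$ with $\iota(K)=I$. Write $V_a=\iota(V_aK)v_a$ and $V_a'=v_a'\,\iota(V_a'^\dagger K)^\dagger$ with $v_a,v_a'\in K$, and put $U_a=v_av_a'$. On $\cK$ the sections cancel in each $O_j$, so $g_j=v'_{a_j}Q_j$. The exponent in \eqref{eq:limK} is thus $\frac12(p\|s\|^2-q_U(s))$. The volume of $\cK$ is invariant under $V_a\mapsto V_ag$ and under $V_a'\mapsto gV_a'$ for $g\in K$. Hence $U$ is Haar distributed, and we may replace $\rho_0$ by its conditional expectation given $U$.

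By Stirling's formula and \eqref{eq:max}, $\cG(l)$ is $L^{p\sum l_i+pN/2}e^{L\max\Phi_y+p\|s\|^2/2}$ times a factor converging smoothly to a positive function of $y$. Similarly, $\Delta(l)$ divided by a power of $L$ converges smoothly to $\Delta_K(s)$ times a positive function of $y$. This proves \eqref{eq:Psi}.

Finally, we may replace $S$ by $gSg^\dagger$ in \eqref{eq:GN} for any $g\in K$. This leaves $\Phi_y$ and $\rho$ unchanged, and replaces $q_U(s)$ by $q_U(g^\dagger sg)=q_{gUg^\dagger}(s)$. Averaging over $g$ makes $\rho$ invariant.
\end{proof}

Blocks of size one already give a bound on the order, which by \eqref{eq:indep} is attained for distinct letters.

\begin{proposition}
Every closed SDE for a word of length $p$ has order at least $p$.
\end{proposition}

\begin{proof}
Take $k=N$ and $l=Ly$, with $y$ a strictly decreasing vector of positive integers. Here $\Psi>0$, so $\phi(l+\alpha)/\phi(l)\sim\prod_i(C_\ba l_i^p)^{\alpha_i}$. By \eqref{eq:rec}, the terms of highest total degree in $\sum_\alpha A_\alpha(y)\prod_i(C_\ba y_i^p)^{\alpha_i}$ must cancel. If every $A_\alpha$ has degree less than $p$, different $\alpha$ give different Laurent monomials, and no cancellation is possible.
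\end{proof}

\subsection{Limit of a closed equation}

We now take the limit of the recurrence. Let $\bar\partial_i$ be the derivative in $s$ along the projection of $e_i$ onto the space \eqref{eq:coord}, and let $\cE_c=\sum_{i\in B_c}s_i\bar\partial_i$ be the Euler operator of block $c$. For $\kappa\in\mathbb Z$ and $b\in\mathbb N$, define
\begin{equation}\label{eq:t}
t_{\kappa,b}=\sum_cy_c^{\kappa-b/2}\sum_{i\in B_c}\bar\partial_i^{\,b}\quad(b\ne1),\qquad
t_{\kappa,1}=\sum_cy_c^{\kappa-1}\Bigl(y_c\partial_{y_c}+\bigl(\kappa-\tfrac12\bigr)\cE_c\Bigr).
\end{equation}
It will be essential that $\kappa-\frac12$ never vanishes. Whenever we substitute operators into a polynomial, each monomial is averaged over all orderings of its factors. This convention is compatible with linear changes of variables.

\begin{lemma}\label{lem:P0}
Suppose that there is a closed SDE of width at most $k$. Then $P_0(t)\Psi=0$ for some non-zero polynomial $P_0$ of degree at most $k$, in variables indexed by finitely many pairs $(\kappa,b)\ne(0,0)$.
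\end{lemma}

\begin{proof}
Let $\mathfrak d$ be the algebra of difference operators in one variable $l$ with rational coefficients. For $f\in\mathfrak d$, let $f^{(i)}$ denote its action on $l_i$, and put $T(f)=\sum_if^{(i)}$. In \eqref{eq:rec}, a factor $\lambda_i^{\alpha}\partial_{\lambda_i}^\beta$ becomes a difference operator in $l_i$ alone. Conjugation by $\cG$ preserves this property. Hence $\cR\tilde\phi=0$ at large integer points, where $\cR$ is a non-zero symmetric sum of products $f_1^{(i_1)}\cdots f_j^{(i_j)}$ with $j\le k$ distinct indices.

The sum of such a product over all distinct indices differs from the symmetrised product of $T(f_1),\dots,T(f_j)$ by terms with fewer indices. By induction,
\begin{equation}\label{eq:PBW}
\cR=P\bigl(T(f_1),\dots,T(f_n)\bigr)
\end{equation}
for some $f_1,\dots,f_n\in\mathfrak d$ and a non-zero polynomial $P$ of degree at most $k$.

Expand the coefficients of $f\in\mathfrak d$ at $l=\infty$, and write the unit shift as $e^{\partial_l}$. This gives a formal series $\sum f_{\kappa,b}\,l^\kappa\partial_l^b$, with $\kappa$ bounded above, which determines $f$. Give $l^\kappa\partial_l^b$ the weight $\kappa-b/2$ if $b\ne1$, and the weight $\kappa-1$ if $b=1$. A non-zero $f$ has a largest weight $\mathrm{wt}(f)$. The terms of that weight form a finite sum, which we call the leading part of $f$.

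For $i\in B_c$, the chain rule gives
\[
\partial_{l_i}=\frac{\bar\partial_i}{\sqrt{Ly_c}}+\frac1{n_cLy_c}\Bigl(y_c\partial_{y_c}-\frac12\cE_c\Bigr),\qquad
l_i^\kappa=(Ly_c)^\kappa\Bigl(1+\frac{\kappa s_i}{\sqrt{Ly_c}}+O(L^{-1})\Bigr).
\]
It follows that $\sum_il_i^\kappa\partial_{l_i}^b$, divided by $L$ to the power of its weight, tends to $t_{\kappa,b}$. For $b=1$ this uses $\sum_{i\in B_c}\bar\partial_i=0$.

Suppose that $\psi_L\to\psi$ smoothly. The remainder of order $b$ in Taylor's formula for a shift of $\psi_L$ is $O(L^{-b/2})$, with all its derivatives. We may therefore truncate the series of $f$, and we obtain the smooth convergence
\begin{equation}\label{eq:Tlim}
L^{-\mathrm{wt}(f)}\,T(f)\psi_L\longrightarrow\sum f_{\kappa,b}\,t_{\kappa,b}\,\psi,
\end{equation}
where the sum runs over the leading part.

Since $T(1)=N$, we may assume in \eqref{eq:PBW} that no $f_j$ has a term with $(\kappa,b)=(0,0)$. We may also replace the $f_j$ by a basis of their span adapted to the filtration by weight. Their leading parts are then linearly independent. Give the $j$-th variable of $P$ the weight $\mathrm{wt}(f_j)$, and keep the part of $P$ of highest weight $W$. Substitute into it the leading parts, viewed as linear forms in variables indexed by $(\kappa,b)$. By independence, the resulting polynomial $P_0$ is not zero.

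By Proposition \ref{prop:limit} and repeated use of \eqref{eq:Tlim}, $L^{-\gamma-W}\cR\tilde\phi\to P_0(t)\Psi$ locally uniformly. The integer points $l$ become dense in the coordinates $(y,s)$, so the limit vanishes.
\end{proof}

\subsection{A mixture of Gaussian matrices}

The form $q_U$ is a sum over the blocks, and in this subsection we look at a single block of size $n$. Let $\cH_n$ be the space of traceless Hermitian $n\times n$ matrices. For $U\in U(n)^d$, let $\Sigma_U$ be the non-negative operator on $\cH_n$ with $q_U(s)=\|\Sigma_Us\|^2$. Consider the compact set
\begin{equation}
\Omega_n=\{\Sigma_U\Theta:\ U\in U(n)^d,\ \Theta\in\cH_n,\ \|\Theta\|=1\}.
\end{equation}
We call $\omega\in\Omega_n\setminus\{0\}$ a \emph{peak point} if it is the unique maximiser on $\Omega_n$ of a function $\varphi\ge0$ on $\cH_n$ which is positively homogeneous of degree one and smooth away from $0$. The next lemma is the only place in this section where the repeated letter is used.

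\begin{lemma}\label{lem:peak}
Suppose that $d<p$ and $n\ge p+1$. Then $\Omega_n$ has peak points $\omega'$ and $\omega''$ such that $\|\omega'\|<\|\omega''\|$ and $\Tr(\omega')^b>0$ for all $b\ge2$.
\end{lemma}

\begin{proof}
Suppose that $\omega$ maximises such a function $\varphi$, not necessarily uniquely, and that $\varphi(\omega)>0$. Then $\omega$ is a peak point, as one sees by multiplying $\varphi(\xi)$ by $1+\Tr(\xi\omega)/(\|\xi\|\|\omega\|)$. So every non-zero point of maximal norm is a peak point. Taking $\varphi$ supported in an open cone shows that each open cone meeting $\Omega_n\setminus\{0\}$ contains one.

Let $\omega''$ have maximal norm, so that $\|\omega''\|^2$ is the maximum of $q_U(s)$ over $U$ and unit vectors $s$. Take all $U_a$ equal to $\mathrm{diag}(z,1,\dots,1)$ with $z^p=1$. Let $s$ have the entries $s_{12}=s_{21}=2^{-1/2}$ and no others. Then
\[
q_U(s)=p-\sum_a\frac1{\nu_a}\Bigl|\sum_{j\in J_a}z^j\Bigr|^2.
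\]
The average of this over the $p$ values of $z$ is $p-d$, and its value at $z=1$ is $0$. Therefore
\begin{equation}\label{eq:big}
\|\omega''\|^2\ge\frac p{p-1}(p-d)>0.
\end{equation}

Next let $\pi$ be a rank one orthogonal projection. Inner products of positive matrices are non-negative, so \eqref{eq:q} gives $q_U(\pi)\le p-d$. Since $q_U\ge0$ and $q_U(I)=0$, we also have $q_U(\pi-I/n)=q_U(\pi)$. For $\omega=\Sigma_U\Theta$, Cauchy-Schwarz now gives $\Tr(\omega\pi)\le\sqrt{p-d}$. Hence
\begin{equation}\label{eq:top}
\lambda_{\max}(\omega)^2\le p-d\qquad(\omega\in\Omega_n).
\end{equation}
Consider the open cone
\[
\mathcal C=\Bigl\{\xi\in\cH_n:\ \lambda_{\max}(\xi)^2>\frac{p-1}p\|\xi\|^2\Bigr\}.
\]
It contains $\pi-I/n$, because $(n-1)/n>(p-1)/p$. Take for $\pi$ the projection onto $(1,\dots,1)$, so that $\pi-I/n$ has zero diagonal. Choose $j<j'$ with $a_j=a_{j'}$, and take all $U_a$ equal to a diagonal unitary matrix whose power $j'-j$ has distinct entries. Every $s$ with $q_U(s)=0$ commutes with this power, and so is diagonal. Thus $\pi-I/n$ is orthogonal to the kernel of $\Sigma_U$, and lies in its range.

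It follows that $\mathcal C$ meets $\Omega_n$ and contains a peak point $\omega'$. By \eqref{eq:top} and \eqref{eq:big}, $\|\omega'\|<\|\omega''\|$. Finally $\lambda_{\max}(\omega')^2>\frac12\|\omega'\|^2$. So for $b\ge2$, $\lambda_{\max}(\omega')^b$ exceeds the sum of the $b$-th powers of the moduli of the other eigenvalues.
\end{proof}

\subsection{The general lower bound}

We can now show that the equation of Lemma \ref{lem:P0} is impossible when the blocks are large enough.

\begin{lemma}\label{lem:free}
Suppose that $d<p$ and that all $k$ blocks have size at least $p+1$. Then $P_0(t)\Psi\ne0$ for every non-zero polynomial $P_0$ of degree at most $k$ in variables indexed by pairs $(\kappa,b)\neq(0,0)$.
\end{lemma}

\begin{proof}
Assume that $P_0(t)\Psi=0$.

\smallskip
\noindent\emph{Fourier transform.} Let $\cH=\bigoplus_c\cH_{n_c}$, and let $U^c$ be the $c$-th block of the Haar distributed $U$. Put $\Xi_c=\Sigma_{U^c}Y_c$, where the $Y_c$ are standard Gaussian vectors in $\cH_{n_c}$, independent of each other and of $U$. Let $\mu_y$ be the law of $\Xi=(\Xi_c)$ weighted by $\rho(y,U)$. Its Fourier transform $\hat\mu_y(s)=\bE[\rho\,e^{-q_U(s)/2}]$ is a smooth $K$-invariant function on $\cH$, and $\Psi=\Delta_K\hat\mu_y$ on diagonal matrices.

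Let $\Tr\partial_c^{\,b}$ be the constant coefficient operator on $\cH$ associated with the polynomial $\Tr\xi_c^b$. Harish-Chandra's restriction formula \cite{HC57} states that, for a smooth invariant function $f$ and on diagonal matrices,
\[
\sum_{i\in B_c}\bar\partial_i^{\,b}(\Delta_Kf)=\Delta_K\,(\Tr\partial_c^{\,b})f.
\]
We also have $\cE_c(\Delta_Kf)=\Delta_K\bigl(\cE_c+\binom{n_c}2\bigr)f$. An invariant function is determined by its values on diagonal matrices. Inverting the Fourier transform, we obtain $P_0(\hat t\,)\mu_y=0$ as a tempered distribution in $\xi\in\cH$, where
\[
\hat t_{\kappa,b}=\sum_cy_c^{\kappa-b/2}\Tr(\ri\xi_c)^b\quad(b\ne1),\qquad
\hat t_{\kappa,1}=\sum_cy_c^{\kappa-1}\Bigl(y_c\partial_{y_c}+\bigl(\kappa-\tfrac12\bigr)\bigl(\cE_c^*+\tbinom{n_c}2\bigr)\Bigr).
\]
Here $\cE_c^*$ is the transpose of the Euler operator in $\xi_c$.

Write $P_0(\hat t\,)$ as a sum of terms $(\cE^*)^\beta\,f(y,\xi)\,\partial_y^\eta$, with $f$ a polynomial in $\xi$ that is homogeneous in each $\xi_c$. Give such a term the grade $2|\beta|+\deg_\xi f$. Moving $\cE^*_c$ past a polynomial produces only terms of lower grade. The operator $y_c\partial_{y_c}$ has grade zero, so it does not enter the top part of $\hat t_{\kappa,1}$.

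Accordingly, give the variable $(\kappa,b)$ the grade $b$ if $b\ne1$, and the grade $2$ if $b=1$. Let $P_1\ne0$ be the part of $P_0$ of highest grade $W_1$. The terms of grade $W_1$ in $P_0(\hat t\,)$ are obtained by substituting the top parts of the $\hat t_{\kappa,b}$ into $P_1$ as commuting quantities. In particular they contain no $\partial_y$.

\smallskip
\noindent\emph{Test functions of high degree.} For each $c$ choose a peak point $\omega_c\in\Omega_{n_c}$, with its function $\varphi_c$, and a number $\vartheta_c>0$. Put
\[
F_M(\xi)=\prod_c\varphi_c(\xi_c)^{M\vartheta_c}.
\]
For large $M$ this function has as many continuous derivatives as we need, all of polynomial growth. Since $\mu_y$ and its $y$-derivatives have Gaussian tails, we may test the equation against $F_M$. The $c$-th Euler operator multiplies $F_M$ by $M\vartheta_c$. Hence, summing over the terms above,
\begin{equation}\label{eq:test}
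\sum(M\vartheta)^\beta\;\bE\bigl[f(y,\Xi)\,\partial_y^\eta\rho(y,U)\,F_M(\Xi)\bigr]=0.
\end{equation}

Write $\Xi_c=R_c\,\xi_c^\circ$ with $R_c=\|Y_c\|$. The $R_c$ are independent of each other and of $(U,\xi^\circ)$, and
\[
\bE R_c^{M\vartheta_c+b}\big/\bE R_c^{M\vartheta_c}\sim(M\vartheta_c)^{b/2}\qquad(M\to\infty).
\]
The law of $\xi^\circ$ has support $\prod_c\Omega_{n_c}$, also after weighting by $\rho$. On this compact set $F_1$ has the unique maximiser $(\omega_c)$. So the law of $\xi^\circ$, weighted by $\rho F_M$ and normalised, converges to the point mass at $(\omega_c)$.

Divide \eqref{eq:test} by $M^{W_1/2}\,\bE[\rho F_M(\Xi)]$ and let $M\to\infty$. The terms of lower grade disappear because $|\partial_y^\eta\rho|\le C\rho$. What remains is
\begin{equation}\label{eq:sumset}
P_1\Bigl(\sum_{c=1}^kv(y_c,\vartheta_c,\omega_c)\Bigr)=0,
\end{equation}
where the vector $v$ has the coordinates
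\[
v_{\kappa,b}(y,\vartheta,\omega)=y^{\kappa-b/2}\vartheta^{b/2}\Tr(\ri\omega)^b\quad(b\ne1),\qquad
v_{\kappa,1}(y,\vartheta,\omega)=\bigl(\kappa-\tfrac12\bigr)y^{\kappa-1}\vartheta.
\]

\smallskip
\noindent\emph{Polarisation.} Keep only the finitely many coordinates that occur in $P_1$. Let the $y_c$ range over disjoint intervals, in decreasing order. Let $\mathcal V_c$ be the set of vectors $v(y_c,\vartheta,\omega)$, where $\vartheta>0$ and $\omega$ is one of the two points of $\Omega_{n_c}$ given by Lemma \ref{lem:peak}.

We claim that $\mathcal V_c$ lies in no affine hyperplane. Since $v_{0,0}=n_c$ is constant, an affine relation can be written $\sum z_{\kappa,b}v_{\kappa,b}=0$, with the pair $(0,0)$ now included. Compare the powers of $y$ and $\vartheta$. We get $z_{\kappa,0}=0$, and using $\omega'$ we get $z_{\kappa,b}=0$ for $b\ge3$. The remaining conditions are
\[
\bigl(\kappa-\tfrac12\bigr)z_{\kappa,1}=\|\omega\|^2z_{\kappa,2}\qquad\text{for }\omega=\omega'\text{ and }\omega=\omega''.
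\]
The two norms differ and $\kappa$ is an integer, so $z_{\kappa,1}=z_{\kappa,2}=0$. This proves the claim.

By \eqref{eq:sumset}, $P_1$ vanishes on $\mathcal V_1+\dots+\mathcal V_k$, so it is not constant. Let $j\le k$ be its degree. Take a finite difference in each of the first $j$ summands. This shows that the $j$-linear form of the top degree part of $P_1$ vanishes on $(v_1-v_1',\dots,v_j-v_j')$ for all $v_c,v_c'\in\mathcal V_c$. By the claim, the differences $v_c-v_c'$ span the whole space for each $c$. The form is therefore zero, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\ba$ be a word of length $p$, without adjoints, in independent $N\times N$ complex Ginibre matrices. Let $k(\ba,N)$ be the least width of a closed SDE. If the letters of $\ba$ are distinct, then $k(\ba,N)=1$. If a letter is repeated, then
\begin{equation}
\frac N{p+1}<k(\ba,N)\le N.
\end{equation}
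In the second case, let $\cL$ be a trace operator of type $(m,r)$ with $m+2r\le N/(p+1)$. If $\bE[\cL F]=0$ for all products $F$ of traces of powers of $S$, then $\cL F=0$ for all such $F$.
\end{theorem}

\begin{proof}
A non-zero constant is not a closed SDE, so the width is at least $1$. For distinct letters this value is attained by \eqref{eq:indep}. The bound $k(\ba,N)\le N$ follows from Lemma \ref{lem:exist}.

Suppose that a letter is repeated and that some closed SDE has width $k\le N/(p+1)$. Split $\{1,\dots,N\}$ into $k$ blocks of size at least $p+1$. Lemmas \ref{lem:P0} and \ref{lem:free} then contradict each other. The last statement follows from Lemma \ref{lem:trace}.
\end{proof}

\begin{remark}
The theorem concerns exact identities, with finitely many terms, that hold for all insertions $F$. It does not exclude equations containing mixed traces of the factors, relations among a few particular moments, or equations that hold only at leading order in $1/N$.
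\end{remark}

\section{The two-point function on the spectral curve}\label{sec:two-point}

A repeated letter can also be seen in the large $N$ expansion. In the notation of \cite{DF}, let
\[
c^{[0]}_{i,j}=\lim_{N\to\infty}\mathrm{Cov}\bigl(\Tr(S/N^p)^i,\Tr(S/N^p)^j\bigr),\qquad
W_{0,2}(x_1,x_2)=\sum_{i,j\ge1}\frac{c^{[0]}_{i,j}}{x_1^{i+1}x_2^{j+1}}.
\]
The spectral curve is parametrised by $x(u)=(1+u)^{p+1}/u$ and $xW_{0,1}=1+u$, with $u\to0$ as $x\to\infty$. For $p=2$ the variable used in \cite{DF} is $z=-1-u$. We put
\begin{equation}\label{eq:w02}
w_{0,2}(u_1,u_2)=\Bigl(W_{0,2}(x(u_1),x(u_2))+\frac1{(x(u_1)-x(u_2))^2}\Bigr)x'(u_1)x'(u_2).
\end{equation}

\begin{definition}
A \emph{maximal repeat} of $\ba$ is a pair $(\delta,I)$, where $\delta\ge1$ and $I$ is a maximal interval of the set $\{1\le j\le p-\delta:\ a_j=a_{j+\delta}\}$. We write $\rep_\ell(\ba)$ for the number of maximal repeats with $|I|=\ell$.
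\end{definition}

\begin{theorem}\label{thm:two}
For every word $\ba$ of length $p$,
\begin{equation}\label{eq:two}
w_{0,2}(u_1,u_2)=\frac1{(u_1-u_2)^2}-2\sum_{\ell=1}^{p-1}\rep_\ell(\ba)\,\partial_{u_1}\partial_{u_2}\log\Pi_\ell,\qquad
\Pi_\ell=\frac{u_1(1+u_2)^{\ell+1}-u_2(1+u_1)^{\ell+1}}{u_1-u_2}.
\end{equation}
In particular, $w_{0,2}=(u_1-u_2)^{-2}$ if and only if the letters of $\ba$ are distinct.
\end{theorem}

\begin{proof}
By the genus expansion \cite{MN,DP}, $c^{[0]}_{i,j}$ counts connected planar gluings of two polygons with boundary words $(X_\ba X_\ba^\dagger)^i$ and $(X_\ba X_\ba^\dagger)^j$, in which each $X_a$ is paired with an $X_a^\dagger$. Read the second polygon backwards and take adjoints, which leaves its word unchanged. The pairs that join the two polygons, called through pairs, then have equal labels and occur in the same cyclic order on both. Each arc between consecutive through sides is paired within itself without crossings.

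Give the corners heights in $\{0,\dots,p\}$. The side $X_{a_t}$ rises from $t-1$ to $t$, the side $X_{a_t}^\dagger$ falls from $t$ to $t-1$, and both are said to have level $t$. A pair inside an arc encloses as many rising as falling sides, so it joins two sides of the same level. The pairings of an arc are therefore the same for all words, and an arc ends at the height where it starts.

\smallskip
\noindent\emph{Arcs.} Weight each corner of height $p$ in an arc, its end corners included, by $1/x$. Let $G$ be the generating function of the non-crossing pairings of $(X_\ba X_\ba^\dagger)^n$, $n\ge0$. An arc between two sides of the same direction is a rotation of such a word, and has weight $G$. At height $h$, an arc between a rising and a falling side has weight $G^{p-h+1}/x$. An arc between a falling and a rising side has weight $G^{h+1}$. These formulas are immediate for $h=p$ and $h=0$ respectively, and follow in general by removing the pair that contains the first side of the arc. The same decomposition gives $G=1+G^{p+1}/x$. So $G=1+u$, and the first of the two weights is $uG^{-h}$.

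\smallskip
\noindent\emph{Through pairs.} The through sides of each polygon form a closed walk on the heights. The two walks have the same steps, so their levels differ by a constant $\delta\in\mathbb Z$. The labels agree exactly when $a_t=a_{t+\delta}$ for every level $t$ used by the first walk. These levels form an interval, which lies in a unique maximal interval $I$ with this property. For $\delta=0$ we have $I=\{1,\dots,p\}$. Each maximal repeat occurs twice, once for each sign of $\delta$.

Fix $(\delta,I)$ with $|I|=\ell$, and write $G_i=1+u_i$. A falling run from $h$ to $h'$, together with the arcs at its two ends, has weight $uG^{-h}G^{h-h'-1}G^{h'+1}=u$ on each polygon. A rising run of $n$ sides has total weight $(G_1G_2)^{n-1}$. Let $\mathsf J$ be the $\ell\times\ell$ matrix with ones just above the diagonal and zeros elsewhere. Indexing a run by its first and last levels, the transfer matrices of rising and falling runs are
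\[
\mathsf A=(1-G_1G_2\mathsf J)^{-1},\qquad \mathsf B=u_1u_2(1-\mathsf J^T)^{-1}.
\]

Dividing $c^{[0]}_{i,j}$ by $ij$ removes the choice of a root on each polygon. A walk with $n$ rising runs can be started at any of them. Hence the contribution of $(\delta,I)$ to $\mathcal F=\sum c^{[0]}_{i,j}x_1^{-i}x_2^{-j}/(ij)$ is
\[
\sum_{n\ge1}\frac1n\Tr(\mathsf{AB})^n=-\log\det\bigl((1-G_1G_2\mathsf J)(1-\mathsf J^T)-u_1u_2\bigr).
\]
The last matrix is tridiagonal. Its diagonal entries are $G_1+G_2$, except for the final one, which is $1-u_1u_2$. Opposite off-diagonal entries have product $G_1G_2$. Its determinant is therefore $\Pi_\ell$, since
\[
\Pi_\ell=(G_1+G_2)\Pi_{\ell-1}-G_1G_2\Pi_{\ell-2},\qquad \Pi_0=1,\qquad \Pi_1=1-u_1u_2.
\]
We obtain $\mathcal F=-\log\Pi_p-2\sum_\ell\rep_\ell(\ba)\log\Pi_\ell$.

Now $W_{0,2}=\partial_{x_1}\partial_{x_2}\mathcal F$ and $x(u_1)-x(u_2)=(u_2-u_1)\Pi_p/(u_1u_2)$. Inserting these in \eqref{eq:w02} gives \eqref{eq:two}. At $u_1=u_2=0$ the correction to $(u_1-u_2)^{-2}$ equals $2\sum_\ell\rep_\ell(\ba)\binom{\ell+1}2$, which is positive when a letter is repeated.
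\end{proof}

\begin{remark}
For two independent factors the formula gives $c^{[0]}_{1,1}=3$ and $c^{[0]}_{1,2}=20$, as in \cite{DF}. For the $p$-th power we have $\rep_\ell=1$ for $1\le\ell<p$. Then $c^{[0]}_{1,1}=\binom{p+1}2+2\binom{p+1}3=p(p+1)(2p+1)/6$, in agreement with \cite[Section 2.4.2]{DP}. For the square,
\[
w_{0,2}(u_1,u_2)=\frac1{(u_1-u_2)^2}+\frac2{(1-u_1u_2)^2}.
\]
\end{remark}

\section{Conclusion}

Among words without adjoints in square complex Ginibre matrices, closed SDEs of bounded width exist for all $N$ exactly when the letters are distinct. The same condition decides whether the two-point function is the Bergman kernel. These two features of \cite{DF} therefore come from the independence of the factors, and are not determined by the spectral curve.\\

Several questions remain. We have proved that the number of derivatives alone must grow with $N$ only for the square. For other words with a repeated letter, \eqref{eq:intro} leaves room for equations of bounded order with a number of traces proportional to $N$. We also do not know the best constant in Theorem \ref{thm:main}, or whether it can be taken independent of $p$. Words containing adjoints, and real Ginibre matrices, are not covered by our argument.\\

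Finally, the zeros of $\Pi_\ell$ describe pairs of points with the same value of $(1+u)^{\ell+1}/u$. Each maximal repeat thus brings the spectral curve of a shorter product into the two-point function. It would be interesting to know whether the higher correlation functions of a word obey a recursion that uses all of these curves together.

\end{document}
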